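# The Sharp Minimax Generalization Error of Singular Statistical Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a regular model of dimension $d$, the smallest generalization error that can be guaranteed from $n$ observations is asymptotically the Cramér-Rao value $d/2n$. Gaussian mixtures and multilayer perceptrons are singular, and this theorem does not cover them. We prove that in every compact real analytic model satisfying a moment condition, the minimax error over all predictive distributions is $\rho/2n+o(1/n)$. The constant $\rho$ is the supremum of the Gaussian minimax risks of the shapes that the model shows when magnified at moving points. Tangent cones do not determine it.

We then compare $\rho$ with $d$. A mixture of two univariate Gaussians with known unequal weights has $d=2$ and an explicit constant $\rho\approx2.48$. Multivariate mixtures and perceptrons with at least three units have $\rho>d$, however small the parameter range, and for mixtures $\rho/d$ is unbounded. Univariate mixtures with free weights have $\rho=d$ below a critical range of the means and $\rho>d$ above it.

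*Keywords:* Singular model; Minimax risk; Gaussian mixture; Multilayer perceptron; Resolution of singularities

## 1. INTRODUCTION

Classical efficiency theory makes two assertions about a compact regular model of dimension $d$. No method has a worst-case generalization error asymptotically below $d/2n$, and some method attains this value (Hájek, 1972; Le Cam, 1986). Models with hidden units fall outside this theory, because their Fisher information degenerates where a unit vanishes or two units merge. Amari, Park and Ozeki (2001) called for a theory of accuracy to take its place at and around such points. At the apex of a cone they found errors that depend on the aperture and on the prior, and that can be far below $d/2n$.

Much has since been learned about particular methods. Likelihood ratios at singular points are described by tangent cones (Dacunha-Castelle and Gassiat, 1997; Fukumizu, 2003; Drton, 2009). Watanabe (2009) obtained the Bayes generalization error at a fixed true distribution by resolution of singularities. Watanabe and Amari (2003) placed the truth near a singularity and found that the Bayes error may exceed the regular value. These results do not say what the best method can achieve.

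That question has to be asked uniformly in the truth, since an estimator can be made to favor any single point. For finite Gaussian mixtures the uniform rates are known. See Heinrich and Kahn (2018) and Wu and Yang (2020) for the parameters, and Doss, Wu, Yang and Zhou (2023) and Jia, Polyanskiy and Wu (2023) for the density. The error of the density is of order $1/n$, with an undetermined constant. Yang and Wu (2026) identify a global minimax constant with the largest constant along critical paths for a class of nearly unidentified problems, assuming uniform efficiency, calibration and recovery conditions. To our knowledge, even the existence of a sharp constant was open for finite mixtures and for perceptrons.

The present paper identifies the sharp constant for analytic models, with no identifiability assumption. It also decides, for most Gaussian mixtures and perceptrons, whether the constant equals $d$. The cone of Amari, Park and Ozeki is the key to this. A linear image of it appears, under suitable magnification, in every multivariate model with three or more units, and its curvature forces every method above $d/2n$.

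Section 2 defines the constant and section 3 lists the models. Section 4 proves the general theorem. Section 5 treats models in which the Cramér-Rao value cannot be attained, and section 6 treats singular models in which it can. Section 7 concludes.

## 2. MINIMAX ERROR AND LIMIT SHAPES

Let $M=\{p_\theta\mid\theta\in\Theta\}$, where $\Theta$ is a compact subanalytic subset of a Euclidean space, such as a product of balls, spheres and simplices. We assume the following throughout.

**Condition (A).** Densities and norms $\|\cdot\|_s$ can be taken with respect to a probability measure so that, for every $s<\infty$, the map $\theta\mapsto p_\theta$ extends to a real analytic $L^s$-valued map near $\Theta$, and $\sup_{\theta\in\Theta}\|1/p_\theta\|_s<\infty$.

The dimension $d$ of $M$ is the largest rank of the Fisher information along analytic submanifolds contained in $\Theta$. Write $K[p:q]=\int p\log(p/q)$. The minimax generalization error is

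$$R_n=\inf_{\hat p}\ \sup_{p\in M}\ E_p\,K[p:\hat p]. \tag{2.1}$$

Here $\hat p$ is any density computed from $n$ independent observations. It need not lie in $M$, so Bayesian predictive distributions are included.

We compare (2.1) with a Gaussian problem. In a Hilbert space, observe $Y=a+Z$ with standard white noise $Z$, and estimate $a$ under squared error. For a prior $w$, let $\delta_w(Y)$ be the posterior mean and $b(w)$ the Bayes risk. Put

$$r(S)=\sup\{b(w)\mid w\text{ is a finitely supported prior on }S\}. \tag{2.2}$$

We use some standard facts. For fixed weights, $b(w)$ is continuous in the inner products of the support points. In finite dimensions, compactly supported priors may be admitted in (2.2). A finite set $A$ has a least favorable prior $w$, for which the risk of $\delta_w$ is at most $r(A)$ everywhere on $A$. Finally, if $E$ is a finite-dimensional subspace and $S'$ is the projection of $S$ on $E^\perp$, then

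$$r(E+S)=\dim E+r(S'). \tag{2.3}$$

Product priors give one inequality in (2.3), and separate estimation of the two components gives the other.

For $p\in M$, let $H_p$ be the Hilbert space with the Fisher norm $|u|_p^2=\int u^2/p$. By (A), $|u|_p\le C\|u\|_4$.

**Definition.** A set $S\subset L^4$ is a *limit shape* of $M$ at $p$ if, for every finite $A\subset S$, there are $t_j\to\infty$ and $p_{j,a}\in M$ such that, in $L^2$,

$$p_{j,a}\to p,\qquad t_j(p_{j,a}-p_{j,a'})\to a-a'\qquad(a,a'\in A). \tag{2.4}$$

With $r(S)$ computed in $H_p$, we put

$$\rho=\sup\{r(S)\mid p\in M,\ S\text{ is a limit shape at }p\}. \tag{2.5}$$

For a tangent cone one would also require $t_j(p_{j,a}-p)$ to converge. In (2.4) the points may approach $p$ much more slowly than they approach one another.

Translates and positive multiples of limit shapes are limit shapes. A diagonal argument gives the following *closure property*. If $S_i$ is a limit shape at $p_i$, if $p_i\to p$, and if every point of $S\subset L^4$ is a limit of points of the $S_i$, then $S$ is a limit shape at $p$. The tangent space of a regular $d$-dimensional submodel is a limit shape, so $\rho\ge d$.

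## 3. MODELS WITH SINGULARITIES

Let $\psi$ be the standard Gaussian density, let $\psi_\mu=\psi(\cdot-\mu)$, and fix $B>0$.

### 3.1. Cone Model

The two-dimensional cone model of Amari, Park and Ozeki (2001) consists of the densities $\psi_\mu$ on $\mathbb R^3$ with

$$\mu=\frac{\xi}{\sqrt{1+c^2}}\,(1,\ c\cos\omega,\ c\sin\omega),\qquad|\xi|\le B, \tag{3.1}$$

where $c>0$ is a constant.

### 3.2. Neural Networks

The input $x\in\mathbb R^m$ has a known density $q$, of bounded support and positive on an open set. The output is $y=f(x)$ plus standard Gaussian noise, where

$$f(x)=\sum_{i=1}^hv_i\tanh(w_i\cdot x),\qquad|v_i|\le B,\quad|w_i|\le B. \tag{3.2}$$

Here $d=h(m+1)$.

### 3.3. Gaussian Mixtures

The location mixture on $\mathbb R^m$ is

$$p=\sum_{i=1}^hv_i\psi_{\mu_i},\qquad v_i\ge0,\quad\sum_iv_i=1,\quad|\mu_i|\le B. \tag{3.3}$$

Here $d=h(m+1)-1$.

All three models satisfy (A). Take the reference density $\psi(x)$ in (3.1) and (3.3), and $q(x)\psi(y)$ in (3.2). The density ratio is holomorphic on a complex neighborhood of $\Theta$. There it is bounded by $e^{C(1+|x|)}$ or $e^{C(1+|y|)}$, and on $\Theta$ so is its reciprocal. The same argument covers tanh networks of any depth.

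## 4. MINIMAX GENERALIZATION ERROR OF ANALYTIC MODELS

We first control the directions in which two members of $M$ can differ. We apply the factorization of Watanabe (2009) to a pair of moving points. Gassiat and van Handel (2014) and Doss et al. (2023) give related entropy bounds for mixtures.

**Lemma 1.** *The set $\mathcal U=\{(p-p')/\|p-p'\|_2\mid p,p'\in M,\ p\ne p'\}$ is relatively compact in $L^s$ for every $2\le s<\infty$.*

*Proof.* Put $\Psi(\theta,\theta')=p_\theta-p_{\theta'}$, and work near a point of $\Theta\times\Theta$ where $\Psi$ is not identically zero. By Hironaka (1964), there is a proper surjective analytic map $\Gamma$ from a manifold onto a neighborhood of this point such that, in local coordinates $z$, the function $\|\Psi\circ\Gamma\|_2^2$ is a monomial $z^{2\beta}$ times a positive function.

The terms of the Taylor series of $\Psi\circ\Gamma$ that are not divisible by $z^\beta$ must vanish in $L^2$, and hence in $L^s$. So $\Psi\circ\Gamma=z^\beta a(z)$, where $a$ is analytic in $L^s$ and nowhere zero. The normalized differences are $\pm a(z)/\|a(z)\|_2$. Finitely many compact pieces of such charts cover $\Theta\times\Theta$. ∎

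For $p,p'\in M$, the lemma and the inequality $K[p:p']\le|p-p'|_{p'}^2$ give

$$\|p-p'\|_s\le C_s\|p-p'\|_2,\qquad K[p:p']\le C\|p-p'\|_2^2. \tag{4.1}$$

By interpolation, the limits in (2.4) therefore hold in every $L^s$.

For each $\varepsilon>0$, the lemma also provides an orthogonal projection $\Pi_\varepsilon$ of $L^2$ onto a finite-dimensional space of bounded functions such that

$$\|u-\Pi_\varepsilon u\|_2\le\varepsilon\|u\|_2\qquad\text{for all multiples }u\text{ of elements of }\overline{\mathcal U}. \tag{4.2}$$

The coordinates of $\Pi_{1/2}p$ are expectations of bounded functions. Estimate them by sample means, choose a nearest point of $\Pi_{1/2}M$, and round its preimage to a finite $1/n$-net of $M$. By (4.2), this gives a finitely valued estimator $\tilde p_n\in M$ with

$$\sup_{p\in M}E_p\|\tilde p_n-p\|_2^4\le C/n^2. \tag{4.3}$$

In particular $R_n\le C/n$.

**Lemma 2.** *Let $w$ be a prior on a finite set $A$. Suppose that $p_n,p_{n,a}\in M$ tend to $p$ and that $\sqrt n(p_{n,a}-p_n)\to a-u$ for $a\in A$. Let $\hat p_n$ be the Bayesian predictive density for the prior $w$ on $\{p_{n,a}\}$. Then*

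$$2n\,E_{p_n}K[p_n:\hat p_n]\to E\,|\delta_w(u+Z)-u|_p^2. \tag{4.4}$$

*The same holds along subsequences.*

*Proof.* Under $p_n$, the variables $\sqrt n(p_{n,a}-p_n)/p_n$ have mean zero and bounded third absolute moments. Their covariances tend to $\langle a-u,a'-u\rangle_p$. Expand the logarithm and apply Lyapunov's central limit theorem. The log likelihood ratios of $p_{n,a}$ to $p_n$ then converge jointly in law to $\langle a-u,Z\rangle_p-|a-u|_p^2/2$. Thus the posterior weights converge in law to those of the Gaussian problem with mean $u$.

For any probability vector $(\pi_a)$, put $q_n=\sum_a\pi_ap_{n,a}$. Taylor's formula gives

$$K[p_n:q_n]=\int_0^1(1-\tau)\int\frac{(p_n-q_n)^2}{\tau p_n+(1-\tau)q_n}\,d\tau.$$

By (A), convexity and Hölder's inequality, the reciprocal of the denominator tends to $1/p$ in $L^2$, uniformly in $\tau$ and $\pi$. Hence $2nK[p_n:q_n]\to|\sum_a\pi_aa-u|_p^2$ uniformly in $\pi$. The limit is bounded and continuous in $\pi$, which proves (4.4). ∎

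We can now state the general result.

**Theorem 1.** *Under Condition (A), $d\le\rho<\infty$ and*

$$R_n=\frac{\rho}{2n}+o\!\left(\frac1n\right). \tag{4.5}$$

*Proof. Lower bound.* Let $A$ be a finite subset of a limit shape at $p$. We must first realize it at every large magnification, since (2.4) gives only a sequence.

For $0<\varepsilon\le1/2$, let $T_\varepsilon$ be the set of $t>0$ for which there are $\theta_a\in\Theta$ satisfying, for all $a,a'\in A$,

$$\|\Pi_\varepsilon(p_{\theta_a}-p)\|_2\le\varepsilon,\qquad\big\|\Pi_\varepsilon\{t(p_{\theta_a}-p_{\theta_{a'}})-(a-a')\}\big\|_2\le\varepsilon.$$

This set is definable in the real field with restricted analytic functions. Every such subset of the line is a finite union of points and intervals (Denef and van den Dries, 1988). It is unbounded by (2.4), so it contains a half-line.

By (4.2), the two inequalities remain true without $\Pi_\varepsilon$ if the right sides are replaced by $C_A\varepsilon$. Take $t=\sqrt n$ and let $\varepsilon$ decrease slowly. We obtain $p_{n,a}\to p$ with $\sqrt n(p_{n,a}-p_{n,a'})\to a-a'$ along all integers $n$.

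The Bayesian predictive density minimizes the average error under its prior. Lemma 2 therefore gives $\liminf2nR_n\ge b(w)$ for every prior $w$ on $A$. Hence $\liminf2nR_n\ge\rho$. Since $R_n\le C/n$, the constant $\rho$ is finite.

*Local upper bound.* Fix $L>0$, and for $q\in M$ put

$$M_n(q)=\{p\in M\mid\|p-q\|_2\le L/\sqrt n\}.$$

Let $R_n(q)$ be the minimax error on $M_n(q)$ among predictors with values in its convex hull. We claim that

$$\limsup_{n\to\infty}\ \sup_{q\in M}2nR_n(q)\le\rho. \tag{4.6}$$

Choose a subsequence and points $q_n$ that realize the left side. The sets $\sqrt n(M_n(q_n)-q_n)$ lie in the compact set $[0,L]\,\overline{\mathcal U}\subset L^4$. Along a further subsequence, $q_n\to p$ and these sets converge in Hausdorff distance to a compact set $S$. This is a limit shape at $p$.

Take a finite $\varepsilon$-net $A\subset S$ and a least favorable prior $w$ on $A$. The risk of $\delta_w$ is at most $\rho$ on $A$. It is at most $\rho+C_L\varepsilon$ on $S$, because the loss is bounded and Lipschitz, and the Gaussian law is Lipschitz in its mean in total variation.

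Choose $p_{n,a}\in M_n(q_n)$ with $\sqrt n(p_{n,a}-q_n)\to a$, and use the predictor of Lemma 2. Any sequence of truths $p_n\in M_n(q_n)$ has a subsequence along which $\sqrt n(p_n-q_n)$ converges to a point of $S$. Lemma 2 thus bounds the left side of (4.6) by $\rho+C_L\varepsilon$. Let $\varepsilon\to0$.

*Global upper bound.* We split the sample, following Le Cam. Compute $\tilde p$ from $n_1=\lceil\alpha n\rceil$ observations. On the other $n_2$ observations use a predictor for $M_{n_2}(\tilde p)$ whose maximal error is within $n^{-2}$ of $R_{n_2}(\tilde p)$.

When $p\in M_{n_2}(\tilde p)$, the conditional error is controlled by (4.6). Otherwise every member of $M_{n_2}(\tilde p)$ is within $2\|\tilde p-p\|_2$ of $p$. By (4.1) and convexity, the loss is then at most

$$C\|\tilde p-p\|_2^2\le Cn_2L^{-2}\|\tilde p-p\|_2^4.$$

With (4.3) this yields

$$\limsup_{n\to\infty}2nR_n\le\frac{\rho}{1-\alpha}+\frac{C}{\alpha^2L^2}.$$

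Let $L\to\infty$ and then $\alpha\to0$. ∎

Both assertions of the classical theory thus survive, with $\rho$ in place of $d$. Whether the two numbers agree is now a question about limit shapes.

## 5. MODELS IN WHICH THE CRAMÉR-RAO VALUE CANNOT BE ATTAINED

### 5.1. An Exact Constant

For a pair of points $\pm a$ on the line, the uniform prior is least favorable, by symmetry and the concavity of $b$. The largest minimax risk of a two-point set is therefore

$$\gamma=\max_{a>0}\ a^2\,E\,[1-\tanh(a^2+aZ)],\qquad Z\sim N(0,1). \tag{5.1}$$

Numerically, $\gamma\approx0.48$.

**Theorem 2.** *Let $v\in(0,1)$ be known, and consider the univariate model $v\psi_{\mu_1}+(1-v)\psi_{\mu_2}$ with $|\mu_1|,|\mu_2|\le B$. Then*

$$\lim_{n\to\infty}2nR_n=\begin{cases}2+\gamma,&v\ne1/2,\\2,&v=1/2.\end{cases} \tag{5.2}$$

*Proof.* Put $\mu=v\mu_1+(1-v)\mu_2$ and $\Delta=\mu_1-\mu_2$. Where $\Delta\ne0$, the parameter is unique up to labeling and the Fisher information is nonsingular. Limit shapes there lie in planes.

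Near $\Delta=0$, separate the even and odd parts in $\Delta$:

$$p=P(\mu,\Delta^2)+\Delta^3Q(\mu,\Delta^2).$$

Here $P(\mu,s)$ and $Q(\mu,s)$ are analytic, and at $s=0$

$$\partial_\mu P=-\psi_\mu',\qquad\partial_sP=\tfrac12v(1-v)\psi_\mu'',\qquad Q=-\tfrac16v(1-v)(1-2v)\psi_\mu'''.$$

If $v=1/2$, then $Q\equiv0$. All limit shapes lie in planes, so $\rho=2$.

If $v\ne1/2$, the three vectors are independent. The limit shapes are then injective linear images of those of the surface $(\mu,s,u)=(\mu,\Delta^2,\Delta^3)$. In (2.4), pass to a subsequence along which each point keeps one sign of $\Delta$. For two points of the same sign,

$$|u-u'|\le\tfrac32\max(|\Delta|,|\Delta'|)\,|s-s'|=o(1/t_j).$$

Every finite subset of a limit shape thus lies in two parallel planes, and (2.3) gives $\rho\le2+\gamma$.

Conversely, let $\eta\to0$ and take $t=a/\eta^3$, $\mu=z_1/t$, $s=\eta^2+z_2/t$ and $u=\pm s^{3/2}$. Then $tu\to\pm a$ for all $z_1,z_2$. So two full parallel planes occur at every separation, and $\rho\ge2+\gamma$. ∎

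Every tangent cone of this model lies in a plane. The usual analysis on $n^{-1/2}$-neighborhoods of a fixed distribution therefore gives at most $2/2n$ everywhere, and misses the true constant. The two planes appear at $|\mu_1-\mu_2|\asymp n^{-1/6}$, the scale that Heinrich and Kahn (2018) found for parameter estimation. Evans (2020) studies such tangencies in model selection.

### 5.2. Curvature and the Cone

The next lemma is a van Trees inequality (Gill and Levit, 1995) with a correction for curvature. Butler and Levit (2007) give related second-order expansions on manifolds. Write $\mathrm{II}$ for the second fundamental form and $\mathbf H=\operatorname{tr}\mathrm{II}$ for the mean curvature vector.

**Lemma 3.** *Let $E+S$ be a limit shape, where $E$ is a subspace of dimension $d-j$ and $S$ is a smooth $j$-dimensional submanifold of a finite-dimensional space orthogonal to $E$. If $\rho=d$, then for all $\chi\in C_c^\infty(S)$*

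$$\int_S\Big(\frac32|\mathrm{II}|^2-|\mathbf H|^2\Big)\chi^2\le4\int_S|\nabla\chi|^2. \tag{5.3}$$

*Proof.* Normalize $\pi=\chi^2$ to be a probability density on $S$. Let $X\sim\pi$ and $Y=X+\sigma Z$, with joint density $p(x,y)$.

Let $P$ be the tangent projection at $x$, and write $e^\perp=e-Pe$. For a normal vector $\nu$, define $W_\nu$ on the tangent space by $\langle W_\nu u,u'\rangle=\langle\mathrm{II}(u,u'),\nu\rangle$. With $w=y-x$, assign to each constant vector $e$ the tangent field

$$Ae=Pe+W_{w^\perp}Pe+\tfrac12W_{e^\perp}Pw. \tag{5.4}$$

Define the vector $V$ by $\langle V,e\rangle=\operatorname{div}_S(p\,Ae)/p$. For the Bayes estimator $\delta$, integration by parts in $x$ gives $E\langle\delta(Y)-X,V\rangle=E\operatorname{tr}A=j$. Expanding $E|\delta-X-\sigma^2V|^2\ge0$, we obtain

$$\sigma^{-2}E|\delta-X|^2\ge2j-E|\sigma V|^2. \tag{5.5}$$

We now compute $V$. We have $\operatorname{div}_S(Pe)=\langle\mathbf H,e\rangle$. Differentiating $w=y-x$ in (5.4) adds $-\langle\mathbf H,e\rangle/2$. The remaining terms have the form $\langle\Lambda w,e\rangle$ for a matrix $\Lambda(x)$.

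To find $\operatorname{tr}(P\Lambda)$, take an orthonormal tangent basis $(e_i)$ at $x$ and hold $w=e=e_l$ constant. The normal part of this vector vanishes at $x$, and its derivative along $e_i$ is $-\mathrm{II}(e_i,e_l)$. Summing over $i$ and $l$ gives

$$\operatorname{tr}(P\Lambda)=-\tfrac32|\mathrm{II}|^2.$$

Let $\tau$ and $\nu$ be the tangent and normal parts of $Z$. Then $\sigma V=\tau+\sigma V_1+\sigma^2V_2$, where

$$V_1=\nabla\log\pi+W_\nu\tau+\tfrac12\{\mathbf H+\mathrm{II}(\tau,\tau)\},$$

$$V_2=\Lambda Z+W_\nu\nabla\log\pi+\tfrac12\mathrm{II}(\tau,\nabla\log\pi).$$

Conditionally on $X$, the Gaussian moments are

$$E\langle\tau,V_1\rangle=0,\qquad E\langle\tau,V_2\rangle=-\tfrac32|\mathrm{II}|^2,\qquad E|V_1|^2=|\nabla\log\pi|^2+|\mathbf H|^2+\tfrac32|\mathrm{II}|^2.$$

Substitute these in (5.5):

$$r(S/\sigma)\ge j+\sigma^2\int_S\Big\{\Big(\frac32|\mathrm{II}|^2-|\mathbf H|^2\Big)\chi^2-4|\nabla\chi|^2\Big\}+O(\sigma^3).$$

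If $\rho=d$, then $r(S/\sigma)\le j$ by (2.3). Let $\sigma\to0$. ∎

**Corollary 1.** *Suppose that $E+S$ is a limit shape, where $\dim E=d-2$ and $S$ is, modulo $E$, an injective linear image of a circular cone in $\mathbb R^3$. Then $\rho>d$.*

*Proof.* Project $S$ on $E^\perp$ and keep one half, without its apex. This is a cone over a smooth closed spherical curve, whose geodesic curvature $\kappa$ is not identically zero. At distance $s$ from the apex, $|\mathrm{II}|=|\mathbf H|=|\kappa|/s$.

Take $\chi=\chi_0(L^{-1}\log s)$ for a fixed nonzero $\chi_0\in C_c^\infty(\mathbb R)$. The left side of (5.3) is a positive multiple of $L$, and the right side is a multiple of $1/L$. So (5.3) fails for large $L$. ∎

**Theorem 3.** *For every $B>0$, we have $\rho>d$ in the cone model (3.1). The same holds for the perceptron (3.2) and the Gaussian mixture (3.3) whenever $m\ge2$ and $h\ge3$.*

*Proof.* For (3.1), apply Corollary 1 at the apex.

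For the other models, write a unit as $\Phi(w)=\tanh(w\cdot x)$ or $\Phi(w)=\psi_w$. For the perceptron we may work with regression functions and uniform limits. Indeed, the derivative of the map $f\mapsto p$ is $u\mapsto p\,(y-f)u$, an isometry of $L^2(q)$ into $H_p$.

Choose pairwise nonproportional, nonzero interior points $w^\circ,w_4,\dots,w_h$, and put $\Phi_\alpha=\partial^\alpha\Phi(w^\circ)/\alpha!$. The derivatives of $\Phi$ of all orders at these points are linearly independent. For Gaussians this is the independence of exponential polynomials.

For tanh, continue a linear relation meromorphically in $x$. The terms belonging to one point $w$ have the form $\sum_lQ_l(x)\tanh^{(l)}(w\cdot x)$, with $Q_l$ homogeneous of degree $l$. The pole of highest order along $w\cdot x=i\pi/2$ forces the top polynomial to vanish on that hyperplane. By homogeneity it vanishes identically, and independence follows.

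We reach the cone by three successive limits, using the closure property.

First, place units 1 and 2 at $w^\circ$ and $w^\circ+\varepsilon e_1$, and units $4,\dots,h$ at the chosen points, all with fixed positive interior weights. Let $T_\varepsilon$ be the tangent space generated by these units. Transfer a weight $c/t$ from unit 1 to unit 3, placed at $w$. As $t\to\infty$, we obtain the limit shape

$$T_\varepsilon+\{c(\Phi(w)-\Phi(w^\circ))\mid c\ge0,\ |w|\le B\}. \tag{5.6}$$

Second, let $\varepsilon\to0$. By taking divided differences, we may replace $T_\varepsilon$ in (5.6) by the span $T$ of the functions $\Phi(w_i)$, $\nabla\Phi(w_i)$ for $i\ge4$, together with

$$\Phi_0,\ \Phi_{e_1},\ \Phi_{2e_1},\ \Phi_{3e_1},\qquad\Phi_{e_l},\ \Phi_{e_1+e_l}\quad(l\ge2).$$

For mixtures, keep only the combinations of total mass zero. In both models $\dim T=d-m-1$.

Third, for real $a,b,z_2,\dots,z_m$ with $b\ne0$, take

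$$w=w^\circ+(\eta a,\ \eta b,\ \eta^2bz_3,\dots,\eta^2bz_m),\qquad c=\frac{1+\eta z_2}{\eta^3b^2}.$$

Modulo $T$, the Taylor expansion of $c(\Phi(w)-\Phi(w^\circ))$ is

$$\frac1\eta\Phi_{2e_2}+\sum_{l=2}^mz_l\Phi_{e_2+e_l}+\frac{a^2}b\,\Phi_{2e_1+e_2}+a\,\Phi_{e_1+2e_2}+b\,\Phi_{3e_2}+O(\eta). \tag{5.7}$$

Remove the first term by a translation and let $\eta\downarrow0$. The sum enlarges $T$ to a subspace $E$ of dimension $d-2$. The last three vectors are independent modulo $E$. Their coefficients $(a^2/b,a,b)$ are dense in the cone $\{u_1u_3=u_2^2\}$, which is linearly equivalent to a circular cone. Corollary 1 applies. ∎

For these models, every method has a worst-case error that exceeds $d/2n$ by a fixed factor for all large $n$. This is compatible with the small errors found at the singular points themselves.

### 5.3. Many Components

The excess over $d$ can be large. We use the following information bound.

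**Lemma 4.** *Let $X$ and $X^*$ be independent, with a compactly supported law $w$ on a Euclidean space. Then*

$$b(w)\ge\tfrac12E|X|^2-E\log E\big[e^{\langle X,X^*\rangle}\,\big|\,X^*\big]. \tag{5.8}$$

*Proof.* Draw $X'$ from the posterior given $Y=X+Z$. Then $X'$ has law $w$, and $b(w)=E|X|^2-E\langle X,X'\rangle$. The mutual informations satisfy $I(X;X')\le I(X;Y)\le E|X|^2/2$. Apply the variational formula for relative entropy conditionally on $X'$. It bounds $E\langle X,X'\rangle$ by $I(X;X')$ plus the logarithmic term in (5.8). ∎

**Theorem 4.** *For every fixed $B>0$, the Gaussian mixtures (3.3) satisfy $\sup_{h,m}\rho/d=\infty$.*

*Proof.* Fix an odd integer $k\ge7$, and put

$$s=\Big\lceil\frac1{m+1}\binom{m+k-1}{k-1}\Big\rceil\le C_km^{k-2},\qquad h=2s.$$

Alexander and Hirschowitz (1995) proved that, in degree at least five, general double points impose the expected number of conditions on polynomials. So there are $b_1,\dots,b_s\in\mathbb R^m$ such that no nonzero polynomial of degree less than $k$ vanishes, with its gradient, at all of them.

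Consequently, for $1\le|\alpha|<k$, some combination of values and gradients at the $b_i$ agrees with $\partial^\alpha|_0$ on these polynomials. Apply it to $b\mapsto\varepsilon^{-|\alpha|}\psi_{\varepsilon b}$. The result has mass zero and is tangent to the model at $s^{-1}\sum_i\psi_{\varepsilon b_i}$. It tends to $\pm\partial^\alpha\psi$ as $\varepsilon\to0$.

Give the other $s$ components vanishing weights, as in (5.6). We obtain at $\psi$ the limit shape

$$\operatorname{span}\{\partial^\alpha\psi\mid1\le|\alpha|<k\}+\Big\{\sum_{i=1}^sc_i(\psi_{\mu_i}-\psi)\ \Big|\ c_i\ge0,\ |\mu_i|\le B\Big\}.$$

Now put $\mu_i=\eta a_i$ and $c_i=c\eta^{-k}$. Cancel the Taylor terms of degree less than $k$, and let $\eta\to0$. The terms of degree $k$ in $\psi_a$ and $\psi_{a'}$ have Fisher inner product $(a\cdot a')^k/k!$. Hence, for every $\lambda>0$, there is a limit shape isometric to the set of tensors

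$$X=\sqrt\lambda\,\sum_{i=1}^sa_i^{\otimes k},\qquad|a_i|=1.$$

Let the $a_i$ be independent and uniform on the sphere. Since $k$ is odd, $E|X|^2=\lambda s$. By independence and Jensen's inequality, Lemma 4 gives

$$\rho\ge\frac{\lambda s}2-s^2\log E\,e^{\lambda U^k}, \tag{5.9}$$

where $U$ is the inner product of two independent uniform unit vectors. Its density is even and at most $\sqrt m\,(1-u^2)^{(m-3)/2}$.

For $m>3$, choose $\lambda=\frac14(m-3)\log(k/2)$. We have

$$-\log(1-u^2)\ge\sum_{l<k/2}\frac{u^{2l}}l\ge|u|^k\log(k/2),$$

so that $e^{\lambda|u|^k}\le(1-u^2)^{-(m-3)/4}$. Using $\cosh x\le1+x^2e^{|x|}$, we find

$$E\,e^{\lambda U^k}\le1+\lambda^2\sqrt m\int u^{2k}e^{-(m-3)u^2/4}\,du\le1+C_km^{2-k}.$$

Thus (5.9) gives $\rho\ge s(\lambda/2-C_k)$, while $d<2s(m+1)$. Therefore

$$\liminf_{m\to\infty}\frac\rho d\ge\frac1{16}\log\frac k2,$$

and $k$ is arbitrary. ∎

No bound $R_n\le Chm/n$ can therefore hold with $C$ independent of $h$ and $m$, even for means in a fixed small ball. The factor $\log k$ is the one familiar from the detection threshold of a single spiked tensor (Perry, Wein and Bandeira, 2020).

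## 6. SINGULAR MODELS IN WHICH THE CRAMÉR-RAO VALUE IS ATTAINED

A boundary lowers the risk, because an estimator can be shrunk away from it (Levit, 1980; Bickel, 1981). We show that this gain can pay for curvature at all scales at once.

**Lemma 5.** *For each $d$ there is $\eta>0$ with the following property. Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\ell$ be the signed distance to $\partial\Omega$, positive inside. Let $g$ be a continuous map from $\Omega$ to a Hilbert space, smooth in the interior, with*

$$|\nabla^jg|\le\eta\,\ell^{1-j}\qquad(j=1,2,3). \tag{6.1}$$

*Then the graph $S$ of $g$ satisfies $r(tS)\le d$ for every $t>0$.*

*Proof.* The hypothesis is invariant under dilation, so take $t=1$. Given a finitely supported prior, project $g$ on the span of its values at the support. We may thus assume a finite-dimensional target. All constants below depend only on $d$.

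Extend $g$ by composing it with the nearest-point map onto $\Omega$. Convolve with an even smooth probability kernel supported in the unit ball, and call the result $\tilde g$. With $D=1+\max(\ell,0)$,

$$|\tilde g-g|\le C\eta/D,\qquad|\nabla^j\tilde g|\le C\eta D^{1-j}\quad(j=1,2,3).$$

Put $F(x)=(x,\tilde g(x))$, and let $P(x)$ be the projection on the range of $\nabla F(x)$. Its upper left $d\times d$ block is $A=(I+\nabla\tilde g^T\nabla\tilde g)^{-1}$. For small $\eta$, we have $A\ge I/2$ and $|\nabla^jA|\le C\eta^2D^{-j}$ for $j=1,2$.

Let $U=U_0\circ\ell$, where $U_0'(s)=\pi/2-\arctan s$. The function $\ell$ is concave, and $|\nabla\ell|=1$ almost everywhere. Hence

$$|\nabla U|\le\frac CD,\qquad\nabla^2U\le-\frac{\nabla\ell\,\nabla\ell^T}{1+\ell^2}\quad\text{as measures}. \tag{6.2}$$

Let the mean be $a=(x,g(x))$ with $x\in\Omega$. Let $X=x+Z_1$ consist of the first $d$ coordinates of $Y=a+Z$. We use the estimator

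$$\delta=F(X)+P(X)\{Y-F(X)+\varepsilon(\nabla U(X),0)\}.$$

Its error is the orthogonal sum

$$\delta-a=P(X)\{Z+\varepsilon(\nabla U(X),0)\}+(I-P(X))(F(X)-a). \tag{6.3}$$

Since $\ell$ is 1-Lipschitz, $E\,D(X)^{-2}$ and $E(1+\ell(X)^2)^{-1}$ are both comparable to $D(x)^{-2}$. By Taylor's formula, the second term of (6.3) has norm at most $C\eta(1+|Z_1|)^3/D(x)$.

For the first term, integrate out the other coordinates of $Z$ and then integrate by parts in $Z_1$. This gives

$$E|P(X)Z|^2=d+E[Z_1^TA(X)Z_1-\operatorname{tr}A(X)]=d+E\sum_{i,l}\partial_i\partial_lA_{il}(X)\le d+\frac{C\eta^2}{D(x)^2}.$$

In the same way, (6.2) gives

$$E\langle P(X)Z,(\nabla U(X),0)\rangle=E\operatorname{div}(A\nabla U)(X)\le\frac{C\eta^2-c}{D(x)^2}$$

for some $c>0$. Altogether, for $0<\varepsilon\le1$,

$$E|\delta-a|^2\le d+\frac{C\eta^2+C\varepsilon^2-2c\varepsilon}{D(x)^2}.$$

Choose $\varepsilon$ small, and then $\eta$ small. ∎

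We apply the lemma in moment coordinates, which Wu and Yang (2020) used, together with Gauss quadrature, to obtain rates.

**Theorem 5.** *For each $h\ge2$ there is $B_h\in(0,\infty)$ such that the mixture (3.3) with $m=1$ satisfies*

$$\rho=2h-1\quad\text{if }B<B_h,\qquad\rho>2h-1\quad\text{if }B>B_h. \tag{6.4}$$

*Moreover, $\rho\to\infty$ as $B\to\infty$.*

*Proof.* The constant $\rho$ is nondecreasing in $B$, so it suffices to treat large and small $B$.

*Large $B$.* The rays through the functions $\psi_\mu-\psi$ form a limit shape at $\psi$. The inner products of these functions are $e^{\mu\mu'}-1$. As $B\to\infty$, we can therefore choose $N$ rays that are as nearly orthogonal as we wish. For the uniform prior on $N$ orthogonal vectors of squared length $\log N$, Lemma 4 gives $b\ge\frac12\log N-\log2$. Hence $\rho\to\infty$.

*Small $B$.* Put $d=2h-1$. Expand $\psi_\mu=\sum_j\mu^je_j$, where $e_j=\mathrm{He}_j\,\psi/j!$ and $\mathrm{He}_j$ is the Hermite polynomial. A mixture equals $\sum_ju_je_j$, with moments $u_j=\sum_iv_i\mu_i^j$. For $B\le1$, Cauchy's estimate gives $|e_j|_p\le C$ for all $j$ and all $p\in M$.

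Let $\Omega_B$ be the convex body of the vectors $u=(u_1,\dots,u_d)$ of moments of probability measures on $[-B,B]$. By Gauss quadrature, each $u\in\Omega_B$ comes from exactly one such measure with at most $h$ atoms. So the tail

$$T(u)=\sum_{j>d}u_je_j$$

is a continuous function on $\Omega_B$. We bound its derivatives.

Define the Hankel matrices $G_0(u)=(u_{a+b})$ and $G_1(u)=(u_{a+b+1})$, for $0\le a,b<h$ and $u_0=1$. At an interior point, $G_0$ is positive definite. There are then exactly $h$ atoms, namely the roots of

$$Q(x)=\det(xG_0-G_1)/\det G_0.$$

The remainder of $x^j$ modulo $Q^2$ agrees with $x^j$ in value and derivative at every atom. Differentiating $\sum_iv_i\mu_i^j$, we see that $\partial u_j/\partial u_l$ is the coefficient of $x^l$ in this remainder.

On $\Omega_B$ we have $G_0\ge0$ and $-BG_0\le G_1\le BG_0$. Suppose that $u$ is interior and $u\pm\Delta\in\Omega_B$. Both matrices are affine in $u$. So for complex $|z|\le1/2$ and every complex vector $\xi$,

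$$|\xi^*G_0(u+z\Delta)\xi|\ge\tfrac12\,\xi^*G_0(u)\xi,\qquad|\xi^*G_1(u+z\Delta)\xi|\le\tfrac32B\,\xi^*G_0(u)\xi.$$

Thus $Q$ continues holomorphically in $z$, and its roots have modulus at most $3B$. The continuation of $\partial u_j/\partial u_l$ is then bounded by $C^jB^{j-l}$, with $C$ depending only on $h$. For small $B$, summing over $j>d$ bounds the continuation of $\nabla T$ by $CB$. Cauchy's estimate and polarization give

$$|\nabla^jT(u)|_p\le CB\operatorname{dist}(u,\partial\Omega_B)^{1-j}\qquad(j=1,2,3). \tag{6.5}$$

Fix $p\in M$. Let $E\subset H_p$ be the $d$-dimensional space of functions $pf$, where $f$ is a polynomial of degree at most $d$ and $\int pf\,dx=0$. The tail $T(u)$ is orthogonal to $E$, since $\int e_jf\,dx=0$ for $j>d$. Decompose

$$\sum_{j=1}^du_je_j=Lu+L'u,\qquad Lu\in E,\quad L'u\perp E.$$

As $B\to0$, dominated convergence gives, for $1\le j\le d$ and uniformly in $p\in M$,

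$$\Big|e_j-\frac p{j!}\Big(\mathrm{He}_j-\int p\,\mathrm{He}_j\,dx\Big)\Big|_p\to0.$$

The Gram matrix of $e_1,\dots,e_d$ tends to $\operatorname{diag}(1/j!)$. So $L$ and $L^{-1}$ stay bounded, and $L'\to0$.

Hence $M-\psi$ is the graph of $(L'+T)\circ L^{-1}$ over the convex body $L\Omega_B$. By (6.5), it satisfies (6.1) for all sufficiently small $B$, uniformly in $p$. Lemma 5 gives $r(tM)\le d$ in every $H_p$ and for every $t$. The bound passes to limit shapes by continuity of $b$, and so $\rho=d$. ∎

## 7. CONCLUSIONS AND DISCUSSIONS

An analytic model has a sharp efficiency bound whether or not it is identifiable. The bound is $\rho/2n$, where $\rho$ is determined by the limit shapes. We found three mechanisms that raise $\rho$ above the dimension: nearly parallel sheets, curvature, and many nearly orthogonal directions. Degeneracy of the Fisher information alone does not raise it, as Theorem 5 shows.

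The formula (2.5) is variational, and we have evaluated it exactly only in Theorem 2 and in the subcritical case of Theorem 5. We have not decided whether $\rho=d$ for two multivariate components with free weights, or for perceptrons outside Theorem 3. The critical ranges $B_h$ and the true growth rate of $\rho/d$ also remain open. Finally, all results concern a fixed compact model as $n\to\infty$, and the optimal predictor uses a prior that depends on $n$. It would be useful to know when a single fixed prior attains $\rho$.
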